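# Entity Alignment without Relational Learning: Minimax Rates from the Hypergraph Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Models pre-trained on different modalities can often be aligned without paired data, which raises a question: *how much data does alignment take, and must the world be learned first?* We study it in the hypergraph framework of Chen et al. (2024). The world is an arbitrary weighted hypergraph with $n$ entities and at most $m$ relations, and each modality samples hyperedges from an exact, relabeled copy of it. Suppose that $n$ is large and $n\log^8 n\le m\le e^{cn}$. We prove that aligning two modalities to a small error $\epsilon$ takes

$$\Theta\left(\frac{m^{2/3}n^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{mn\log n}}{\epsilon^2}\right)$$

unpaired samples per modality, whereas learning the world takes $\Theta(m/\epsilon^2)$. For $M$ modalities we determine the sample complexity up to a factor $(\log n)^{1/3}$: the parameter $m$ is replaced by $m/M$, down to a floor of $n\log n/\epsilon^2$. This upper bound is attained by pre-training one shared generative model with the cross-entropy loss. We also quantify the value of labeled pairs. For $M\le n^{0.99}$, we determine up to constants the minimax error of learning the world from unaligned modalities. The results are statistical and make no claim about running time.

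## 1 Introduction

Foundation models trained on different languages or modalities appear to organize entities in similar ways (Huh et al., 2024). The similarity is strong enough to translate words without a dictionary (Conneau et al., 2018) and to align images with text without paired examples (Schnaus et al., 2026). A natural explanation is that each model learns the same world, and that two accurate pictures of one world can be matched. This leaves a basic question open: *do modalities align only after the world has been learned?*

Chen et al. (2024) give a framework in which the question is precise. The world is a weighted hypergraph, a modality renames its entities, and data are random hyperedges. They show that recovering $m$ relations takes about $m/\epsilon^2$ samples. For alignment, they assume enough data to recover each modality's hypergraph and then match the results. For fusing modalities, they assume that the alignment is already known. The statistical cost of the alignment itself is left undetermined.

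In this work, we determine that cost by answering three questions.

1) *Data efficiency: how many unpaired samples does alignment need?* When $m$ is much larger than $n\log n$, it needs far fewer than learning does. For $m=n^2$ and small constant error, two modalities need $\Theta(n^{5/3})$ samples each. At that size almost all relations may never have been observed.

2) *Cooperation: do further modalities help when they are also unaligned?* They do. In the same example, $n$ modalities can be aligned from $O(n\log n)$ samples each, although in the worst case no two of them can be aligned on their own.

3) *Supervision: what are labeled pairs worth?* Up to $n$ labeled pairs do not change our rates. Beyond that, $k$ pairs act by shrinking the unresolved part of the world to mass $n/k$.

Our contributions are as follows. The lower bounds assume $C_0n\log n\le m\le e^{n/C_0}$ for a universal constant $C_0$.

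- We prove a minimax lower bound for entity alignment with any number of modalities, unpaired samples and labeled pairs.
- We show that joint generative pre-training attains this bound within a factor $O((\log n)^{1/4})$ in error. It has no tuning parameter, and it works even when the pre-trained model only memorizes its data.
- For two modalities and $m\ge n\log^8 n$, we close the remaining gap. The optimal estimator turns uncertainty about the alignment into additional data.
- For $M\le n^{0.99}$ and no labeled pairs, we find the minimax rate of fusion without a prior alignment. Pooling has its full effect up to order $m/(n\log n)$ modalities and saturates there.

## 2 Related Work

**Distribution Testing.** The exponent $2/3$ comes from closeness testing (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). The closest prior upper bound follows from the high-confidence tester of Diakonikolas et al. (2021). Running it on all $n!$ bijections aligns two modalities with our sample size, but with $n\log n$ in place of $n$ in the first term. We show that this logarithm can be removed, while the one in the second term cannot. For many modalities, the same union bound applied to their independence tester never goes below $\sqrt{mn\log n}/\epsilon^2$ samples per modality, whereas joint pre-training does. We borrow two ideas from this literature: hiding light elements among heavy ones, and down-weighting heavy elements with an auxiliary sample (Diakonikolas & Kane, 2016).

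**Combinatorial Statistics.** Thresholds for matching random graphs (Wu et al., 2022) and databases (Cullina et al., 2018) concern specified random models. Here the world is arbitrary and unknown. Closest in spirit is covariance alignment (Han et al., 2023), where the minimax rate for Gaussian data with an unknown covariance has analogues of the last two terms of our rate. Our lower bound reveals all alignments but one, a device also used for multiple graphs by Ameen & Hajek (2026). Our fusion bound uses a cycle expansion familiar from permutation mixtures (Han & Niles-Weed, 2024).

**Theories of Unsupervised Alignment.** Goldwasser et al. (2023) analyze unsupervised translation with access to a prior on the target language. Syrota et al. (2026) study the identifiability of alignments between isometric representations. Aligning many objects by minimizing an entropy of their superposition goes back at least to congealing (Learned-Miller, 2006), and our pre-training objective is of this kind.

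## 3 Preliminary

**Hypergraph.** We identify a weighted hypergraph on $[n]=\{1,\dots,n\}$ with its weight function $w$, a probability distribution on subsets of $[n]$. Its hyperedges are the sets of positive weight. A permutation $\phi$ acts by $(\phi w)(e)=w(\phi^{-1}e)$. The dissimilarity of Chen et al. (2024) is $d(w,w')=\|w-w'\|_1$. Let $\mathcal W_{n,m}$ be the class of hypergraphs with at most $m$ hyperedges. Arities, degrees and weight ratios are unrestricted.

**Notation.** Logarithms are natural, $n\ge3$, and $L=n\log n$. The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, are universal. We write $I(\cdot\,;\cdot)$ for mutual information.

## 4 Hypergraph Alignment Framework

**Abstraction 4.1 (Multimodal Data Generation).** The world $w\in\mathcal W_{n,m}$ and the perception permutations $\phi_1,\dots,\phi_M$ are unknown. The dataset $D_i$ consists of $\mathrm{Poi}(N)$ independent samples from $\phi_iw$. There are also $\mathrm{Poi}(k)$ labeled tuples $(\phi_1e,\dots,\phi_Me)$ with $e\sim w$. All these data are independent.

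We use Poisson sample sizes throughout, as is customary in distribution testing. For $M=2$ the labeled tuples are labeled pairs, and $k=0$ is the unsupervised case.

The permutations cannot be identified when the world has symmetries. We therefore measure whether the true relational structures are matched.

**Definition 4.2 (Alignment Error).** For $M\ge 2$, the error of permutations $\psi=(\psi_1,\dots,\psi_M)$ is

$$\operatorname{err}(\psi)=\frac1{M(M-1)}\sum_{i\ne j}d(\psi_i\phi_iw,\ \psi_j\phi_jw).$$

The minimax risk is $R_{\rm align}=\inf_{\hat\psi}\sup_{w,\phi}\mathbb E\operatorname{err}(\hat\psi)$.

**Definition 4.3 (Relational Learning Error).** The error of an estimate $\hat w$ is $\min_\phi d(\phi\hat w,w)$. Its minimax expectation is denoted by $R_{\rm learn}$.

Call $\psi$ *consistent* if $\psi_1e_1=\dots=\psi_Me_M$ for every labeled tuple $(e_1,\dots,e_M)$.

**Abstraction 4.4 (Joint Pre-Training).** Joint pre-training returns any minimizer $(\hat w,\hat\psi)$ of

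$$\sum_{i=1}^M\sum_{e\in D_i}-\log P(\psi_ie)\tag{1}$$

over distributions $P$ on subsets of $[n]$ and consistent $\psi$.

Thus all modalities share one generative model, and each has its own vocabulary map. It matters that (1) charges for the whole hyperedge. Suppose that some relabeling makes the masked inputs of different modalities disjoint. An unrestricted masked model can then fit each modality separately, so this completely wrong alignment minimizes the masked loss.

## 5 Main Results for Entity Alignment

Put $\rho=\min\{1,n/k\}$, with $\rho=1$ for $k=0$. For $a\in\{n,L\}$, define

$$r_a(N)=\min\left\{1,\ \Big(\frac{m^2a}{M^2N^3}\Big)^{1/4}+\Big(\frac{mL}{MN^2}\Big)^{1/4}+\Big(\frac LN\Big)^{1/2}\right\}.$$

Note that $r_n\le r_L\le(\log n)^{1/4}r_n$, and that $r_n(N)\asymp r_L(N)$ when $MN\ge m$.

### 5.1 Information Theoretical Limit

**Assumption 5.1 (Range of the Number of Relations).** $C_0L\le m\le e^{n/C_0}$, where $C_0$ is a sufficiently large universal constant.

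**Theorem 5.2 (Lower Bound).** *Under Abstraction 4.1 and Assumption 5.1, for all $M\ge2$, $N>0$ and $k\ge0$,*

$$R_{\rm align}\gtrsim\rho\,r_n(\rho N).$$

The first term of the rate comes from twin entities. Twins share their frequent relations and differ in rare ones, and the data do not reveal which relations are which. The other terms come from entities that can be confused with order $n$ others. For $m\le n^2/5$, the hard worlds can be taken to be ordinary graphs.

### 5.2 Data Efficiency of Pre-Training

**Theorem 5.3 (Upper Bound by Joint Pre-Training).** *Under Abstraction 4.1, for every world, all $M\ge2$, $N>0$ and $k\ge0$, joint pre-training satisfies*

$$\mathbb E\operatorname{err}(\hat\psi)\lesssim\rho\,r_L(\rho N).$$

Without labeled data, error $\epsilon$ is therefore reached with

$$N\lesssim\frac{(m/M)^{2/3}L^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{(m/M)L}}{\epsilon^2}+\frac L{\epsilon^2}.$$

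Under Assumption 5.1 and for small $\epsilon$, this is optimal up to a factor $O((\log n)^{1/3})$.

Minimizing (1) amounts to minimizing the empirical entropy of the pooled data. When $MN\ll m$, this is a badly biased estimate of the entropy. Its expectation, however, is still a concave and permutation-invariant function of the pooled weights, so a correct alignment minimizes it. The proof compares the resulting Jensen gap with the fluctuations.

### 5.3 The Exact Rate for Two Modalities

**Theorem 5.4 (Minimax Rate).** *Let $M=2$. Under Abstraction 4.1 and Assumption 5.1, if $m\ge n\log^8n$, then for all $N>0$ and $k\ge0$,*

$$R_{\rm align}\asymp\rho\cdot\min\left\{1,\ \Big(\frac{m^2n}{(\rho N)^3}\Big)^{1/4}+\Big(\frac{mn\log n}{(\rho N)^2}\Big)^{1/4}\right\}.$$

For $\epsilon\le c\rho$, the number of unpaired samples needed is therefore

$$\Theta\left(\rho^{1/3}\frac{m^{2/3}n^{1/3}}{\epsilon^{4/3}}+\rho\,\frac{\sqrt{mn\log n}}{\epsilon^2}\right).$$

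For $\epsilon\ge C\rho$, the labeled pairs suffice by themselves.

The estimator rests on a dichotomy. If a relation has many plausible images, they typically have similar weights. Their samples can then be pooled to recognize a frequent relation and suppress its noise. If relations have few plausible images, choosing among them has complexity $n$ rather than $n\log n$, because the graphs of the induced maps on hyperedges have VC dimension less than $n$.

## 6 Main Results for Relational Learning

Proposition 6.1 of Chen et al. (2024) adds the sample sizes of modalities whose alignment is given. The next theorem determines what happens when it is not given.

**Theorem 6.1 (Fusion without Prior Alignment).** *Under Abstraction 4.1 with $k=0$ and any $M\ge1$, the jointly pre-trained model satisfies*

$$\mathbb E\min_\phi d(\phi\hat w,w)\lesssim\min\left\{1,\ \sqrt{\frac m{MN}}+\sqrt{\frac{n\log n}N}\right\}.$$

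*If Assumption 5.1 holds and $M\le n^{0.99}$, then $R_{\rm learn}$ is of this order.*

In this range, ignorance of the alignment costs only a constant factor while $M\lesssim m/(n\log n)$. Further modalities do not improve the rate. For $M\le2$, learning takes $\Theta(m/\epsilon^2)$ samples even though the estimate may be relabeled freely. Comparison with Theorem 5.4 shows that alignment can precede relational learning by a polynomial factor in sample size.

## 7 Conclusion and Outlook

In the hypergraph framework, modalities can be aligned long before their common world can be learned, and generative pre-training does so at a nearly optimal rate. A gap of at most $O((\log n)^{1/4})$ in the alignment error remains when $M$ grows or $m<n\log^8n$. Our estimators search over permutations, and our modalities are exactly isomorphic. Finding classes of worlds where these rates are attainable efficiently, and allowing modalities to disagree, are natural next problems.

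## A Proof

Besides the inequalities of Chernoff, Hoeffding, McDiarmid and Bernstein, we use two known results.

**Fano's inequality** (see Chen et al., 2016). If every fixed decision succeeds with prior probability at most $p_0$, then any estimator succeeds with probability at most $(I+\log2)/\log(1/p_0)$. Here $I$ is the mutual information between the parameter and the data.

**Packing bound** (Haussler, 1995). Consider a set family of VC dimension at most $v$ on a finite probability space, and let $0<u\le1$. A subfamily whose pairwise symmetric differences have probability at least $u$ has at most $e(v+1)(2e/u)^v$ members.

### A.1 Proof of Theorem 5.2

We may assume $k\le N$. Otherwise increase $N$ to $k$, which cannot increase the risk. Since $\rho k\le n\le L$, the claimed bound is $\rho$ both before and after this change. Put $S'=(M-1)N+k$, so that $N\le S'\le MN$. Assumption 5.1 forces $n$ to be large.

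**The worlds.** Call $n'=2\lfloor n/4\rfloor$ of the entities *rows* and the others *hubs*. Choose $b=\lfloor(m-1)/n'\rfloor$ distinct nonempty sets of hubs, called *columns*. The *grid* consists of the $m'=n'b\in[m/2,m)$ hyperedges formed by one row and one column. Let $\mu=c_1\rho/m'$ for a small constant $c_1$, and let $0<\delta\le1/2$. We use two priors.

- *Prior I.* Each grid hyperedge independently has weight $\mu(1\pm\delta)$, with a fair sign. Let $G_0$ be the group of all row permutations, and put $\omega=n'$.
- *Prior II*, used only if $q:=S'\mu\le1/2$. Pair up the rows. A *cell* consists of the two hyperedges formed by a row pair and a column. Independently, each cell is heavy with probability $q$, in which case both weights are $1/S'$. Otherwise its weights are $\mu(1+\delta)$ and $\mu(1-\delta)$, in random order. Let $G_0$ be generated by the swaps within row pairs, and put $\omega=2$.

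In both cases $\log|G_0|\ge(n/5)\log\omega$. The total grid weight $W$ takes at most $m'+1$ values, and $\mathbb EW\le2c_1\rho$. One further hyperedge, consisting of two hubs, receives weight $(1-W)_+$.

We generate Poisson counts from these weights in all cases. On the event $W<1$, which has probability at least $1-2c_1$, they form a world in $\mathcal W_{n,m}$. The $\phi_i$ are independent and uniform in $G_0$.

**Moving many hyperedges is costly.** Fix a permutation $\theta$ of $[n]$ that moves at least $m'/100$ grid hyperedges. Count the moved grid hyperedges $e$ for which either $\theta e$ is off the grid or $|w(\theta e)-w(e)|\ge\delta\mu$.

Each moved $e$ is counted with probability at least $1/4$. Indeed, $e$ is not heavy with probability at least $1/2$. In that case it is counted if $\theta e$ is its cell partner, and otherwise it is counted for at least one of its two signs.

Changing one sign or cell changes the count by at most $4$. By McDiarmid's inequality, the count exceeds $m'/800$ except with probability $e^{-cm}$. All grid weights are at least $\delta\mu$, and only one hyperedge off the grid has positive weight. A union bound over the $n!\le e^{m/C_0}$ permutations gives, with probability at least $0.99$,

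$$d(\theta w,w)\gtrsim\rho\delta\quad\text{for every $\theta$ moving at least $m'/100$ grid hyperedges.}\tag2$$

**Reduction to an information bound.** Fix $i\ne j$ and put $\pi=\phi_i$. Reveal $W$ and all the other perceptions. Let $X$ be the grid counts in world coordinates, summed over the other modalities and the labeled tuples. Let $Y$ be the grid counts of $D_i$. Their means are $S'w$ and $N\pi w$.

Given $(X,Y,W)$, the remaining observations are independent of $\pi$, except for the images under $\pi$ of labeled grid hyperedges. Each such image has at most $\omega$ possible values. Hence

$$I(\pi;\text{observations})\le I(\pi;X,Y)+\log(m'+1)+k\,\mathbb EW\log\omega.$$

The last two terms sum to at most $\frac1{20}\log|G_0|$ when $c_1$ is small and $C_0$ is large. Suppose that also

$$I(\pi;X,Y)\le\tfrac1{20}\log|G_0|.\tag3$$

The error on the pair $(i,j)$ is $d(\chi\pi w,w)$, where $\chi=\phi_j^{-1}\hat\psi_j^{-1}\hat\psi_i$ is computed from the observations. If both $\chi\pi$ and $\chi\pi'$ move fewer than $m'/100$ grid hyperedges, then $\pi$ and $\pi'$ agree on at least $98\%$ of the rows. At most $|G_0|^{1/2}$ elements of either group move at most $2\%$ of the rows.

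By Fano's inequality, $\chi\pi$ therefore moves at least $m'/100$ grid hyperedges with probability at least $3/4$. Intersecting with (2) and $\{W<1\}$, and averaging over $(i,j)$, gives $R_{\rm align}\gtrsim\rho\delta$. It remains to choose $\delta$ so that (3) holds.

**Information under Prior I.** For $U_\pm=\mathrm{Poi}(a(1\pm\delta))$ and $\bar U=(U_++U_-)/2$, define

$$\eta(a)=\sum\frac{(U_+-U_-)^2}{4\bar U}\le\min\Big\{1,\sum\big(\sqrt{U_+}-\sqrt{U_-}\big)^2\Big\}\le\min\{1,2a\delta^2\}.\tag4$$

Given $\pi$, the pairs $(X_e,Y_{\pi e})$ are i.i.d. The $\chi^2$-divergence of one pair from the product of its marginals is $\eta(S'\mu)\eta(N\mu)$. The product of all the marginals does not depend on $\pi$. Thus

$$I(\pi;X,Y)\le m'\eta(S'\mu)\eta(N\mu)\lesssim\min\Big\{\rho N\delta^2,\ \frac{M(\rho N)^2\delta^4}m\Big\}.$$

Since $\log|G_0|\asymp L$, condition (3) holds for

$$\delta=c\min\Big\{1,\ \max\Big\{\Big(\frac L{\rho N}\Big)^{1/2},\Big(\frac{mL}{M(\rho N)^2}\Big)^{1/4}\Big\}\Big\}.$$

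This gives the second and third terms of the rate. If $q>1/2$, then $M\rho N\gtrsim m$, so the first term is dominated by the second and we are done.

**Information under Prior II.** For $0<A\le1$, put

$$U^A_\pm=\mathrm{Poi}(Aq(1\pm\delta))\otimes\mathrm{Poi}(Aq(1\mp\delta)),\qquad U_0^A=\mathrm{Poi}(A)^{\otimes2}.$$

The identity $\sum\mathrm{Poi}(a)\mathrm{Poi}(a')/\mathrm{Poi}(A)=e^{(a-A)(a'-A)/A}$ gives

$$\sum\frac{(U^A_+-U^A_-)^2}{U^A_0}=4e^{2A(1-q)^2}\sinh(2Aq^2\delta^2)\lesssim Aq^2\delta^2.$$

Let $\alpha=N/S'$. Let $P$ and $P'$ be the laws of the four counts of a cell when $\pi$ respectively fixes and swaps its rows. Then

$$P-P'=\tfrac{1-q}2(U^1_+-U^1_-)\otimes(U^\alpha_+-U^\alpha_-),\qquad \bar P:=\tfrac{P+P'}2\ge q\,U_0^1\otimes U_0^\alpha.$$

One cell therefore carries information at most $\sum(P-P')^2/(4\bar P)\lesssim\alpha q^3\delta^4$ about $\pi$. The cells are independent given $\pi$, so

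$$I(\pi;X,Y)\lesssim m'\alpha q^3\delta^4\lesssim M^2(\rho N)^3\delta^4/m^2.$$

Since $\log|G_0|\asymp n$, condition (3) holds for $\delta=c\min\{1,(m^2n/(M^2(\rho N)^3))^{1/4}\}$. ∎

### A.2 Proof of Theorem 5.3

For fixed $\psi$, let $C_e$ be the number of samples sent to $e$. The best model in (1) is proportional to $C$. Hence $\hat\psi$ maximizes

$$F=\sum_ef(C_e),\qquad f(x)=x\log x,\quad f(0)=0.$$

**Removing the labeled tuples.** Partition the entities according to which labeled hyperedges contain them. Let $G$ be the group of permutations preserving each class. Let $\Omega$ be the family of sets that are not unions of classes, and put $\hat\rho=w(\Omega)$.

**Lemma A.1.** $\mathbb E\hat\rho\le\rho$.

*Proof.* Let $\rho_j$ be the expectation of $\hat\rho$ after $j$ labeled tuples. It is nonincreasing in $j$, and it equals the probability that the next tuple refines the partition. There are at most $n-1$ refinements, so $(j+1)\rho_j\le n-1$. Finally, $\mathbb E[1/(\mathrm{Poi}(k)+1)]\le1/k$. ∎

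Write $\theta_i=(\psi_1\phi_1)^{-1}\psi_i\phi_i$. Both $F$ and the error depend on $\psi$ only through $\theta$, and the truth is $\theta=\mathrm{id}$. Consistency means that every $\theta_i$ lies in $G$.

Hyperedges outside $\Omega$ can be recognized in every modality and are fixed by $G$. They add nothing to the error and a constant to $F$. Given the labeled data, the other samples come from the world $w|_\Omega/\hat\rho$, with expected size $\hat\rho N$.

The map $x\mapsto x\,r_a(xN)$ is concave and nondecreasing. By Lemma A.1 and Jensen's inequality, it is therefore enough to prove an error bound $Cr_a(N)$ in the following *reduced problem*: the world is supported in $\Omega$, the candidates are the tuples in $G^M$, and the estimator is not told $N$. We work in this problem from now on.

Define

$$g(y)=\mathbb Ef(\mathrm{Poi}(y)),\quad B(x,y)=g(x)-g(y)-g'(y)(x-y),\quad h(x,y)=\frac{(x-y)^2}{1+x+y}.$$

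We have $g(0)=g'(0)=0$. Also, $g''(y)$ is the $\mathrm{Poi}(y)$ average of $f(j+2)-2f(j+1)+f(j)$, which lies in $[\frac1{j+1},\frac2{j+1}]$. Since $\mathbb E[1/(\mathrm{Poi}(y)+1)]=(1-e^{-y})/y$, we obtain

$$\frac1{1+y}\le g''(y)\le\frac4{1+y},\qquad B(x,y)\ge\tfrac12h(x,y).\tag5$$

**Lemma A.2.** *There are constants $s,c>0$ such that, for all $x,y\ge0$ and $u=g'(y)-g'(x)$,*

$$x(e^{su}-1-su)-sB(x,y)\le-c\,h(x,y).$$

*Proof.* Take $s\le1/10$. Suppose first that $y\ge x$, and put $z=(1+y)/(1+x)$. Then $0\le u\le4\log z$, so

$$x(e^{su}-1-su)\le16s^2x(z-1-\log z)\le16s^2x\frac{(z-1)^2}z\le32s^2h(x,y).$$

Suppose next that $y<x$ and $|u|\le10$. By (5), $1+x\le e^{10}(1+y)$ and $|u|\le4(x-y)/(1+y)$. The same expression is then at most $xs^2u^2/2\le Cs^2h(x,y)$. In these two cases the claim follows from (5) for small $s$.

Finally, suppose that $y<x$ and $|u|>10$. The left side of the claim equals

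$$-x(1-e^{-s|u|})+s\int_y^xzg''(z)\,dz\le-5sx+4sx\le-s\,h(x,y).\qquad∎$$

**Lemma A.3.** *Let $K\sim\mathrm{Poi}(y)$ and $R=f(K)-g(y)-g'(y)(K-y)$. Then $\mathbb Ee^{sR}\le\exp(Cs^2\min\{1,y^2\})$ for $|s|\le c$.*

*Proof.* Since $\mathbb ER=0$, it suffices to show that $\mathbb ER^2e^{c|R|}\lesssim\min\{1,y^2\}$.

For $y\le1$, (5) gives $|R|\le f(K)+6y(1+K)$. The values $K\le1$ contribute $O(y^2)$. For $j\ge2$ we have $\Pr(K=j)\le y^2/j!$, and the resulting series converges for $c\le1/2$.

For $y>1$, let $T=K\log(K/y)-K+y\ge0$. The Chernoff bounds on the two Poisson tails give $\Pr(T\ge t)\le2e^{-t}$. Now $f(K)-T$ is affine in $K$, and $g'(y)=\operatorname{Cov}(f(K),K)/y$. Therefore

$$R=T-\mathbb ET-\frac{\operatorname{Cov}(T,K)}{\sqrt y}\cdot\frac{K-y}{\sqrt y}.$$

The coefficient $\operatorname{Cov}(T,K)/\sqrt y$ is bounded by Cauchy–Schwarz. Both $T$ and $(K-y)/\sqrt y$ are uniformly subexponential. ∎

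Put $S=MN$. For a candidate $\theta$, define

$$x_{ie}=Sw(\theta_i^{-1}e),\qquad y_e=\frac1M\sum_ix_{ie},\qquad H(\theta)=\frac1M\sum_{i,e}h(x_{ie},y_e).$$

**Proposition A.4.** *For $z>0$, with probability at least $1-5e^{-zML}$, every candidate satisfies*

$$F(\theta)-F(\mathrm{id})\le-cH(\theta)+C(1+z)\Big(\sqrt{\min\{m,S\}\,ML}+ML\Big).$$

*Proof.* Fix $\theta$. Let $X_{ie}\sim\mathrm{Poi}(x_{ie}/M)$ count the samples of modality $i$ sent to $e$. These variables are independent, and $C_e=\sum_iX_{ie}$ has mean $y_e$. Let $R(\theta)$ be the sum over $e$ of the remainders of Lemma A.3 for the counts $C_e$.

Each vector $x_i=(x_{ie})_e$ is a rearrangement of $Sw$. Expanding both values of $F$ therefore gives

$$F(\theta)-F(\mathrm{id})=Z+R(\theta)-R(\mathrm{id}),$$

where

$$Z=\sum_{i,e}\Big[\big(g'(y_e)-g'(x_{ie})\big)\Big(X_{ie}-\frac{x_{ie}}M\Big)-\frac{B(x_{ie},y_e)}M\Big].$$

The Poisson moment generating function and Lemma A.2 give $\mathbb Ee^{sZ}\le e^{-cH(\theta)}$. Thus $Z\le-cH(\theta)+Ct$ except with probability $e^{-t}$.

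By Lemma A.3, $|R(\theta)|\lesssim\sqrt{Vt}+t$ except with probability $2e^{-t}$, where $V=\sum_e\min\{1,y_e^2\}\le S$. Moreover, $\min\{1,y^2\}\le\mathbf 1\{x>0\}+2h(x,y)$. Averaging this over $i$ gives $V\le m+2H(\theta)$, so

$$\sqrt{Vt}\le\sqrt{\min\{m,S\}t}+\sqrt{2H(\theta)t}.$$

The last term is absorbed by a small multiple of $H(\theta)$ plus $Ct$. The same bound applies to $R(\mathrm{id})$, with $H(\mathrm{id})=0$. Take $t=(1+z)ML$ and a union bound over at most $e^{ML}$ candidates. ∎

We may assume $N\ge L$, since otherwise $r_L(N)=1$. The maximizer satisfies $F(\hat\theta)\ge F(\mathrm{id})$. Integrating Proposition A.4 gives

$$\mathbb EH(\hat\theta)\lesssim\sqrt{\min\{m,S\}ML}+ML.$$

The vectors $x_i$ and $y$ both sum to $S$, and $x_i$ has at most $m$ nonzero entries. By Cauchy–Schwarz,

$$\|x_i-y\|_1=2\sum_e(x_{ie}-y_e)_+\le2\Big((m+2S)\sum_eh(x_{ie},y_e)\Big)^{1/2}.$$

The triangle inequality now gives $\operatorname{err}\le4\sqrt{(m+2S)H}/S$. For $S\le m$, this yields the first term of $r_L(N)$. For $S>m$, it yields the other two. ∎

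### A.3 Proof of Theorem 5.4

The lower bound is Theorem 5.2. Since $L\le m$, the third term of $r_n$ is dominated by the second. It remains to attain $r_n$ in the reduced problem with $M=2$. A candidate is now one element $\psi\in G$, and its error is $\sum_e|w(e)-w(\psi e)|$.

Split each dataset at random into six independent parts, numbered $0,\dots,5$. Let $N$ now denote the expected size of one part, which changes only constants. Put

$$\beta=\log n,\qquad\lambda_e=Nw(e),\qquad p_e=1-e^{-\lambda_e}.$$

Let $x^{(j)}_e$ and $y^{(j)}_e$ indicate that $e$ occurs in part $j$ of the first and second modality, respectively. They are independent Bernoulli variables with mean $p_e$.

> **Algorithm 1: Alignment by Pooling Plausible Images**
>
> 0. Let $\hat N$ be the size of part 0 of the first modality. If $\hat N=0$ or $\hat N\ge m$, return the result of joint pre-training. Otherwise put $\ell=\lfloor\min\{\beta,m/\hat N\}\rfloor$.
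> 1. Compute $F$ on part 1. Let $\mathcal C=\{\psi\in G:F(\psi)\ge\max F-C(\hat NL)^{1/2}\}$, for a large constant $C$.
> 2. Start with empty lists $\Lambda(e)$, $e\in\Omega$. Write $\operatorname{New}(\psi)=\{e:|\Lambda(e)|<\ell,\ \psi e\notin\Lambda(e)\}$. While some $\psi\in\mathcal C$ has $\sum_{e\in\operatorname{New}(\psi)}x_e^{(2)}>\hat N/\beta$, choose one and append $\psi e$ to $\Lambda(e)$ for every $e\in\operatorname{New}(\psi)$.
> 3. Put $a_e=\big(1+\sum_{e'\in\Lambda(e)}y_{e'}^{(3)}\big)^{-1}$.
> 4. Return $\hat\psi\in\mathcal C$ minimizing $\sum_ea_e\big(x_e^{(4)}-y_{\psi e}^{(4)}\big)\big(x_e^{(5)}-y_{\psi e}^{(5)}\big)$.

If $N<n\beta^5$, then $m\ge n\beta^8$ makes the claimed rate a constant, and there is nothing to prove. Assume $N\ge n\beta^5=L\beta^4$.

Except with probability $2e^{-cN}\lesssim r_n(N)$, we have $N/2\le\hat N\le2N$. Condition on such a value. If $\hat N\ge m$, then $r_L\asymp r_n$ and Section A.2 applies.

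We may therefore assume $\hat N<m$, so that $N\le2m$. The target rate is then at least $cm^{-1/4}\ge ce^{-n}$, and events of probability $O(e^{-n})$ can be discarded.

**Step 1: the candidates.** Put $\tau=\sqrt{NL}\le N/\beta^2$. By Proposition A.4 with $z=1$, outside a discarded event,

$$\mathrm{id}\in\mathcal C,\qquad\sum_eh(\lambda_e,\lambda_{\psi e})\lesssim\tau\quad\text{for all }\psi\in\mathcal C.$$

For all $x,y\ge0$ we have $(e^{-x}-e^{-y})^2\le2h(x,y)$. Also, $|x-y|\lesssim|e^{-x}-e^{-y}|$ when $x,y\le1$, and $|x-y|\le\sqrt{2(x+y)h(x,y)}$ otherwise. Hence every $\psi\in\mathcal C$ satisfies

$$\sum_e(p_e-p_{\psi e})^2\lesssim\tau,\qquad\operatorname{err}(\psi)\lesssim\frac1N\sum_e|p_e-p_{\psi e}|+\Big(\frac LN\Big)^{1/4}.\tag6$$

**Step 2: the lists.** Outside a discarded event, $\sum_ex_e^{(2)}\le2N$. Each round increases $\sum_ex_e^{(2)}|\Lambda(e)|$ by more than $\hat N/\beta$, so there are at most $4\ell\beta$ rounds.

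Every final set $\operatorname{New}(\psi)$ is thus determined by at most $4\ell\beta+1$ group elements. It belongs to a family of at most $e^{6\beta^2L}$ sets that does not depend on part 2.

For a fixed set with $\sum p_e\ge CN/\beta$, Chernoff's bound shows that $\sum x_e^{(2)}\le2N/\beta$ has probability at most $e^{-CN/(8\beta)}$. Since $N/\beta\ge\beta^3L$, a union bound applies. Using also (6) in each round, we obtain, outside a discarded event,

$$\max_{\psi\in\mathcal C}\sum_{e\in\operatorname{New}(\psi)}p_e\lesssim\frac N\beta,\qquad D:=\sum_e\sum_{e'\in\Lambda(e)}(p_e-p_{e'})^2\lesssim\ell\beta\tau\le N.\tag7$$

Condition on parts 0–2, with (6) and (7) in force.

**Step 3: the weights.** Put $d_e=|\Lambda(e)|$ and $s_e=\sum_{e'\in\Lambda(e)}p_{e'}$. Define

$$Q=N+\sum_ed_ea_e^2p_e^2,\qquad A=\sum_{e:p_e>0}\frac1{a_e}.$$

We claim that

$$\mathbb EQ\lesssim N,\qquad\mathbb EA\lesssim m.\tag8$$

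Chernoff's bound gives $\mathbb Ea_e^2\lesssim(1+s_e)^{-2}$. If $s_e\ge d_ep_e/2$, then $d_ep_e^2\,\mathbb Ea_e^2\lesssim p_e$. Otherwise the average of $p$ on the list is below $p_e/2$, so $d_ep_e^2\le4\sum_{e'\in\Lambda(e)}(p_e-p_{e'})^2$. Summing over $e$ and using (7) proves the first claim.

For the second, Cauchy–Schwarz and $\ell N\le2m$ give

$$\mathbb EA\le m+\sum_{e:p_e>0}s_e\le m+\ell N+\sqrt{m\ell D}\lesssim m.$$

**Step 4: the selection.** Let $\Gamma_\psi=\{(e,\psi e):e\in\Omega\}$.

**Lemma A.5.** *The family $\{\Gamma_\psi:\psi\in G\}$ has VC dimension less than $n$.*

*Proof.* Suppose that $(e_1,e_1'),\dots,(e_v,e_v')$ are shattered. Choose $\psi_0$ whose graph contains all of them, and $\psi_j$ whose graph contains all but the $j$th. Then $\psi_0^{-1}\psi_j$ fixes $e_1,\dots,e_{j-1}$ and moves $e_j$. So $e_j$ strictly refines the partition of $[n]$ generated by its predecessors. This can happen at most $n-1$ times. ∎

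Condition also on part 3. The objective in line 4 has mean

$$\Delta(\psi)=\sum_ea_e(p_e-p_{\psi e})^2,$$

and $\Delta(\mathrm{id})=0$. Let $\xi(e,e')$ be its centered summand for the pair $(e,e')$, and let $\xi(\Gamma)$ denote the sum over a set $\Gamma$ of pairs. Then

$$\Delta(\hat\psi)\le2\max_{\psi\in\mathcal C}|\xi(\Gamma_\psi)|.$$

We have $|\xi(e,e')|\le2$, and its variance is at most

$$\nu(e,e'):=a_e^2(p_e+p_{e'})^2\le8a_e^2p_e^2+2(p_e-p_{e'})^2.$$

The summands along a partial matching are independent. For any $K$ partial matchings of $\nu$-measure at most $v$, Bernstein's inequality therefore gives

$$\mathbb E\max|\xi(\Gamma)|\lesssim\sqrt{v\log(2K)}+\log(2K).\tag9$$

*Unlisted pairs.* If $\psi e\notin\Lambda(e)$, then $e\in\operatorname{New}(\psi)$ or $d_e=\ell$. By (6) and (7), these pairs of $\Gamma_\psi$ have measure $\lesssim N/\beta+Q/\ell+\tau\lesssim Q/\ell$. By (9) with $K\le n!$, they contribute $O(\sqrt{QL/\ell}+L)$.

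*Listed pairs.* For $0\le i\le\log_2\ell$, let

$$P_i=\{(e,e'):e'\in\Lambda(e),\ 2^i\le d_e<2^{i+1}\}.$$

Then $\nu(P_i)\lesssim Q+D\lesssim Q$, whereas

$$\nu(\Gamma_\psi\cap P_i)\lesssim2^{-i}Q+\tau\lesssim2^{-i}Q\quad\text{for all }\psi\in\mathcal C.$$

Equip the family $\{\Gamma_\psi\cap P_i:\psi\in\mathcal C\}$ with the distance $\nu(\Gamma\triangle\Gamma')$. By Lemma A.5 and the packing bound, it contains a $2^{-j}Q$-net of size at most $e^{Cn(j+1)}$ for every $j\ge0$.

Approximate each member successively in the nets $j=i,\dots,J$, where $J=\lceil2\log_2\beta\rceil$, and telescope. The first term is a sum over a partial matching of measure $O(2^{-i}Q)$. The increment at level $j$ is a difference of two sums over partial matchings of measure $O(2^{-j}Q)$, with at most $e^{Cn(j+1)}$ possibilities. The final remainder has the same form, with measure at most $Q/\beta^2$ and at most $n!$ possibilities.

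By (9), all listed pairs together contribute at most a constant times

$$\sum_{i=0}^J\left[\sum_{j=i}^J\Big(\sqrt{2^{-j}Qn(j+1)}+n(j+1)\Big)+\frac{\sqrt{QL}}\beta+L\right]\lesssim\sqrt{Qn}.$$

Here we used $\sum_j(j+1)^{3/2}2^{-j/2}<\infty$, $J\lesssim\sqrt\beta$ and $\sqrt{Qn}\ge n\beta^{5/2}$.

Now average over part 3. By (8) and $L/\ell\lesssim n+LN/m$,

$$\mathbb E\Delta(\hat\psi)\lesssim\sqrt{Nn+LN^2/m}.$$

Finally, $\sum_e|p_e-p_{\psi e}|=2\sum_e(p_e-p_{\psi e})_+\le2\sqrt{A\Delta(\psi)}$. Combining this with (6), (8) and Cauchy–Schwarz gives

$$\mathbb E\operatorname{err}(\hat\psi)\lesssim\Big(\frac{m^2n}{N^3}\Big)^{1/4}+\Big(\frac{mL}{N^2}\Big)^{1/4}+\Big(\frac LN\Big)^{1/4}.$$

The last term is dominated by the second because $N\le2m$. ∎

### A.4 Proof of Theorem 6.1

**Upper bound.** We may assume $N\ge L$. Use the notation of Section A.2 for the whole world, with $\operatorname{err}=0$ if $M=1$. For each candidate $\theta$, choose $i$ with $\|x_i-y\|_1\le S\operatorname{err}(\theta)$, which is possible by convexity.

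Bound $\mathbb E|C_e-y_e|$ by $\sqrt{y_e}$ on the support of $x_i$, and by $2y_e$ elsewhere. This gives

$$\mathbb E\|C-y\|_1\le\sqrt{mS}+2S\operatorname{err}(\theta).$$

By symmetrization with an independent copy $C_e'$, the centered variable $|C_e-y_e|$ has moment generating function at most $\mathbb E\cosh(s(C_e-C_e'))\le e^{2y_es^2}$ for $|s|\le1$. Hence the largest deviation of $\|C-y\|_1$ from its mean, over all candidates, has expectation $O(\sqrt{SML}+ML)$.

Normalizing $C/S$ at most doubles its distance to a probability vector. Therefore

$$\mathbb E\min_\phi d(\phi\hat w,w)\lesssim\sqrt{m/S}+\sqrt{L/N}+\mathbb E\operatorname{err}(\hat\psi).$$

Theorem 5.3 finishes the proof, since $r_L(N)\lesssim\sqrt{m/S}+\sqrt{L/N}$ for $N\ge L$.

**Lower bound.** Use Prior I with $\rho=1$ and any number $b$ of columns for which $16L\le m'<m$. Let $\sigma$ be the array of signs.

For a fixed estimate and relabeling, each grid hyperedge independently has error at least $\delta\mu$ with probability at least $1/2$. By Hoeffding's inequality, a fixed estimate has relational learning error below $\delta\mu m'/4$ with probability at most $n!\,e^{-m'/8}\le e^{-m'/16}$.

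Let $Y$ be the grid counts of one modality. The modalities are independent given $\sigma$, so

$$I(\sigma;\text{data})\le M\,I(\sigma;Y)+\log(m'+1).$$

By Fano's inequality, $R_{\rm learn}\gtrsim\delta$ whenever $M\,I(\sigma;Y)\le m'/100$.

First take $b$ maximal. Comparison with independent $\mathrm{Poi}(N\mu)$ counts gives $I(\sigma;Y)\le m'N\mu\delta^2\le N\delta^2$. Thus $\delta=c\min\{1,\sqrt{m/(MN)}\}$ is admissible.

Next take $b=\lceil16L/n'\rceil\asymp\log n$ and $\delta=c\min\{1,\sqrt{L/N}\}$. By (4), we can choose $c$ so that $\eta=\eta(N\mu)$ satisfies $\eta\le1/2$ and $(1+\eta)^b\le n^{0.01}$.

The marginal law of $Y$ is $\bar U^{\otimes m'}$, and $\sum U_sU_{s'}/\bar U=1+ss'\eta$ for signs $s,s'$. Bound the mutual information by the logarithm of the second moment of the likelihood ratio. With $\pi$ a uniform row permutation, this gives

$$e^{I(\sigma;Y)}\le\mathbb E_{\sigma,\pi}\prod_{u=1}^{n'}\prod_{j=1}^b\big(1+\eta\,\sigma_{uj}\sigma_{\pi(u)j}\big)=\mathbb E_\pi\prod_{\text{cycles }\gamma\text{ of }\pi}\big(1+\eta^{|\gamma|}\big)^b.$$

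By the cycle index formula, the right side is the complete homogeneous symmetric polynomial of degree $n'$ in the numbers $\eta^{|T|}$, $T\subseteq[b]$. The number for $T=\emptyset$ is $1$, so the polynomial is at most

$$\prod_{T\ne\emptyset}\big(1-\eta^{|T|}\big)^{-1}\le\exp\big(2(1+\eta)^b\big).$$

Hence $M\,I(\sigma;Y)\le2Mn^{0.01}\le2n\le m'/100$, and this choice of $\delta$ is admissible too. The two choices together give the stated lower bound. ∎
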